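\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Diffusion under heterogeneous delays: minimax convergence rate and accelerated asynchronous schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast a network can solve $X=\Pb X+B$ when each link has its own delay. Here $\Pb$ is non-negative and irreducible, with zero diagonal and spectral radius below one, and the delays have known integer bounds. We give a formula for the best exponential rate $\gamma^*$ that any distributed algorithm can guarantee on all the lifts of the network, that is, on the larger networks with the same local weights and delays. A linear asynchronous scheme with precomputed coefficients attains this rate. The D-iteration attains it if and only if no link carries fluid in both directions. For reversible matrices and symmetric delays, the formula extends the Chebyshev rate to unequal delays.

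We then consider unknown delays, for reversible substochastic matrices and nodes that share a clock. A second scheme needs no global preprocessing and reaches accuracy $\varepsilon$ in time $O(T_0\sqrt{\log(2+T_0)}\log(1/\varepsilon))$, where $T_0$ is $1/\gamma^*$ plus the largest delay. It also applies to averaging and to smooth convex problems with quadratic growth.
\end{abstract}

\noindent\textbf{Keywords:} linear algebra, fixed point, diffusion, asynchronous computation, delays, acceleration, lower bounds.

\section{Introduction}
When a large linear system is spread over many machines, the computation time is often set by the network, and some links are much slower than others. There are two classical responses. Chebyshev acceleration \cite{GV} reduces the number of rounds to about its square root on symmetric problems, but every round waits for the slowest link. Asynchronous relaxation \cite{CM,BT} lets each link work at its own pace, but gives up the square root.

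The D-iteration belongs to the second family. It solves
\begin{equation}\label{eq:main}
X=\Pb X+B,\qquad \Pb\ge0,
\end{equation}
by diffusing a residual fluid along the columns of $\Pb$. Hong, Mathieu and Burnside \cite{HMB} proved that its distributed form converges under bounded delays, and that shorter delays can only help. Their rate bounds concern the sequential form. This raises two questions. What is the best rate that a distributed computation can have for given delays? And when does diffusion achieve it?

In this paper, we answer both. Let $\tau_{ij}$ bound the delay from $j$ to $i$, and let $\Pb$ be irreducible, with zero diagonal and spectral radius $\rho(\Pb)<1$. The best error at time $n$ is of exact order $e^{-\gamma^*n}$, where $\gamma^*$ is the positive root of
\begin{equation}\label{eq:rate}
\max_{\lambda_{ij}\ge0,\ \lambda_{ij}+\lambda_{ji}=1}\
\rho\Big(\big[\,p_{ij}\big(\lambda_{ij}e^{\gamma\tau_{ij}}+\lambda_{ji}e^{-\gamma\tau_{ji}}\big)\big]_{i,j}\Big)=1 .
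\end{equation}
This is a worst case over the lifts of the network, defined in Section~\ref{sec:lifts}. Some such family is needed, since on one fixed network the nodes could flood $B$ and finish in finite time. The lower bound holds for all algorithms, even with unlimited messages and full knowledge of the matrix. The upper bound holds on the network itself and on all its lifts. It is reached by a linear scheme, the \emph{echo iteration}, which sends one number per step in each direction of each link. Its coefficients depend on $\Pb$ and on the delay bounds.

The rate of the D-iteration is at most the root $\gamma_D$ of $\rho([p_{ij}e^{\gamma\tau_{ij}}])=1$. We show that $\gamma_D=\gamma^*$ exactly when no link carries fluid in both directions, and that diffusion is then optimal. For a reversible matrix with symmetric delays, \eqref{eq:rate} becomes
\[
\rho\big([p_{ij}\cosh(\gamma\tau_{ij})]\big)=1 .
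\]
For example, take a symmetric matrix with row sums $d$, in which all nodes see the same fixed distribution of delays. As $d\to1$, the time constants of the D-iteration, of the synchronized Chebyshev method and of the echo iteration are asymptotically
\begin{equation}\label{eq:three}
\frac{\tau_{\rm mean}}{1-d},\qquad
\frac{\tmax}{\sqrt{2(1-d)}},\qquad
\frac{\tau_{\rm rms}}{\sqrt{2(1-d)}},
\end{equation}
where $\tau_{\rm rms}$ is the root mean square delay. So the square root can be obtained without running at the pace of the slowest link.

We also show that most of this gain survives when the delays are unknown, provided that $\Pb$ is reversible and substochastic and that the nodes share a clock. The price is an additive $\tmax$ in the time constant and the square root of a logarithmic factor.

Concerning earlier work on rates, most analyses of asynchronous relaxation use one delay bound for the whole system; see \cite{BT} and, recently, \cite{CMa}. Second order Richardson iteration can lose its convergence guarantee when run asynchronously \cite{CFS}. Acceleration is known for random coordinate updates with sufficiently small delays \cite{HFY}, and for gossip with Poisson activations and instantaneous exchanges \cite{cont}. The closest result on unequal delays is that of Even, Hendrikx and Massouli\'e \cite{EHM}. They obtain an unaccelerated rate, governed by a Laplacian whose weights scale as the inverse local delays. Optimal rates for a uniform delay, with lower bounds based on the speed of information, are in \cite{Scaman}. To our knowledge, neither the rate \eqref{eq:rate} nor an accelerated guarantee in terms of unknown, adversarial, link-by-link delays was known.

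Our schemes rest on a classical idea: a link that carries \emph{waves} cannot create energy, whatever its delay. It is used in teleoperation \cite{AS} and in domain decomposition \cite{Lions}. Wei and Yang \cite{WY} used it to prove the convergence of an asynchronous solver for symmetric positive definite systems. What we add is the optimal choice of the waves, for non-symmetric matrices too, and the matching lower bound. The weights $\cosh(\gamma\tau)$ also appear in Davies' method for heat kernel bounds \cite{Davies}. For unknown delays we borrow from variable-time quantum algorithms, where root mean square costs, harmonic weights and averaging against a bounded energy all occur \cite{Amb,Jef,BJY}. We also use additive messages as in push-sum \cite{KDG}, and the usual primal-dual gap argument \cite{CP}.

Section~\ref{sec:frame} sets up the model and gives a dual description of $\gamma^*$. Section~\ref{sec:echo} analyzes the echo iteration. Section~\ref{sec:speed} proves the lower bound and makes the comparison with the D-iteration. Section~\ref{sec:unknown} deals with unknown delays, and Section~\ref{sec:num} evaluates the rates on an example.

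\section{General framework}\label{sec:frame}
Our notation is as follows:
\begin{itemize}
\item $\Omega=\{1,\dots,N\}$, with $N\ge2$, is the set of nodes;
\item $\Pb=(p_{ij})$ is non-negative and irreducible, with $p_{ii}=0$; until Section~\ref{sec:unknown}, $\rho(\Pb)<1$;
\item $i\sim j$ means $p_{ij}+p_{ji}>0$; the pair $\{i,j\}$ is then a \emph{link}, called \emph{two-way} if $p_{ij}p_{ji}>0$ and \emph{one-way} otherwise;
\item for $i\sim j$, the integer $\tau_{ij}\ge1$ bounds the delay of a message from $j$ to $i$, and $\tmax=\max\tau_{ij}$;
\item $|\cdot|$ is the $L_1$ norm and $\|\cdot\|_2$ the Euclidean norm.
\end{itemize}
A non-zero diagonal entry can always be removed beforehand, by dividing equation $i$ by $1-p_{ii}$. We use the standard Perron--Frobenius theory \cite{BP} freely.

\subsection{Distributed algorithms}
At time $0$, node $i$ learns $B_i$. Messages may travel in both directions of every link. An adversary chooses their delays, within the bounds $\tau_{ij}$. Computation times are counted in the delays. We write $H_i(n)$ for the estimate of $X_i$ held by node $i$ at time $n$.

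In the \emph{slowest execution}, every message from $j$ to $i$ takes exactly $\tau_{ij}$. In that execution, $H_i(n)$ can depend on $B_j$ only if some path from $j$ to $i$ has total delay at most $n$. Our lower bound uses nothing else about the algorithm.

\subsection{Lifts}\label{sec:lifts}
\begin{definition}
Let $M\ge1$. For $i\sim j$, let $W^{ij}$ be a doubly stochastic $M\times M$ matrix, with $W^{ji}=(W^{ij})^T$. The corresponding \emph{lift} is the network on $\Omega\times\Z_M$ with matrix
\[
\hat p_{(i,a),(j,b)}=p_{ij}W^{ij}_{ab},
\]
in which each link from a node $(j,b)$ to a node $(i,a)$ has the delay bound $\tau_{ij}$.
\end{definition}

Thus every node is replaced by $M$ copies, and the weight of every link is spread among the copies of its ends. The case $M=1$ is the network itself.

\begin{property}\label{pr:lift}
Every lift has $\rho(\hat\Pb)=\rho(\Pb)$, and $\|(\Ib-\hat\Pb)^{-1}\|_2$ is bounded uniformly over the lifts.
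\end{property}
\begin{proof}
In the block $(i,j)$ of $\hat\Pb^k$, all row and column sums equal $(\Pb^k)_{ij}$. This gives the first claim. It also shows that the non-negative matrix $(\Ib-\hat\Pb)^{-1}$ has the row and column sums of $(\Ib-\Pb)^{-1}$, and these bound its Euclidean norm.
\end{proof}

We want to determine
\[
\err(n)=\sup_{\text{lifts}}\ \inf_{\text{algorithms}}\ \sup_{\|B\|_2\le1,\ \text{delays}}\ \|H(n)-X\|_2 ,
\]
where $X$ solves \eqref{eq:main} on the lift. Note that the algorithm may be designed for the particular lift.

\subsection{Orientations and certificates}
An \emph{orientation} is a family $\lambda_{ij}\ge0$, for $i\sim j$, with $\lambda_{ij}+\lambda_{ji}=1$. Let $\Pb_{\gamma,\lambda}$ be the matrix in \eqref{eq:rate}, and let $R(\gamma)=\max_\lambda\rho(\Pb_{\gamma,\lambda})$. Each $\Pb_{\gamma,\lambda}$ has the same support as $\Pb$, so it is irreducible.

\begin{property}\label{pr:root}
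The equation $R(\gamma)=1$ has a unique positive root $\gamma^*$, and $R(\gamma)>1$ for $\gamma>\gamma^*$.
\end{property}
\begin{proof}
If the non-zero entries of a non-negative matrix are log-convex in a parameter, then so is its spectral radius \cite{King}. Hence $\log R$ is convex. Moreover $R(0)=\rho(\Pb)<1$, and $\lambda\equiv\frac12$ gives $R(\gamma)\ge\frac12e^\gamma\rho(\Pb)$, which tends to infinity.
\end{proof}

Orientations will give lower bounds. Algorithms will come from the following dual objects. For $\gamma>0$ and positive vectors $\ell,r$, set, for $i\sim j$,
\[
\phi_{ij}=\ell_ip_{ij}r_j,\qquad
\psi_{ij}=\phi_{ij}e^{\gamma\tau_{ij}}+\phi_{ji}e^{-\gamma\tau_{ij}},\qquad
s_{ij}=s_{ji}=\tfrac12\max(\psi_{ij},\psi_{ji}).
\]

\begin{definition}
The pair $(\ell,r)$ is a \emph{certificate} for $\gamma$ if $\sum_{j\sim i}s_{ij}\le\ell_ir_i$ for every $i$.
\end{definition}

\begin{theorem}[Duality]\label{th:dual}
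If $\gamma>0$ has a certificate, then $R(\gamma)\le1$. The largest rate that has a certificate is $\gamma^*$.
\end{theorem}
\begin{proof}
For any $\lambda,\ell,r$, put $K_{ij}=\ell_i(\Pb_{\gamma,\lambda})_{ij}r_j$. Expanding, we find
\begin{equation}\label{eq:K}
K_{ij}+K_{ji}=\lambda_{ij}\psi_{ij}+\lambda_{ji}\psi_{ji}\le2s_{ij}.
\end{equation}

Suppose that $(\ell,r)$ is a certificate. Write the right Perron vector of $\Pb_{\gamma,\lambda}$ as $(r_iu_i)_i$, with $u>0$. Then
\[
\rho(\Pb_{\gamma,\lambda})\sum_i\ell_ir_iu_i^2=\sum_{i,j}K_{ij}u_iu_j
\le\sum_{\text{links }\{i,j\}}s_{ij}(u_i^2+u_j^2)\le\sum_i\ell_ir_iu_i^2 .
\]
So $R(\gamma)\le1$, and $\gamma\le\gamma^*$.

Now take $\gamma=\gamma^*$ and a maximizing orientation $\lambda$. Let $\ell$ and $r$ be the left and right Perron vectors of $\Pb_{\gamma,\lambda}$, whose Perron root is $1$. This root is simple. Its derivative along the segment from $\lambda$ to another orientation $\lambda'$ is therefore
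\[
\ell^T(\Pb_{\gamma,\lambda'}-\Pb_{\gamma,\lambda})\,r\big/\ell^Tr ,
\]
and this cannot be positive. So $\lambda$ maximizes the linear function
\[
\lambda'\mapsto\ell^T\Pb_{\gamma,\lambda'}r=\sum_{\text{links}}\big(\lambda'_{ij}\psi_{ij}+\lambda'_{ji}\psi_{ji}\big).
\]
The links can be optimized separately, so \eqref{eq:K} is an equality on each of them. Row $i$ and column $i$ of $K$ both sum to $\ell_ir_i$. Hence $\sum_js_{ij}=\ell_ir_i$.
\end{proof}

\begin{remark}
After division by $\ell_ir_i$, the certificate inequalities are convex in $(\gamma,\log\ell,\log r)$. So $\gamma^*$ is the value of a convex program, which does not involve $B$.
\end{remark}

\begin{property}\label{pr:cert}
If $(\ell,r)$ is a certificate for $\gamma$, then $\ell_{(i,a)}=\ell_i$, $r_{(i,a)}=r_i$ is a certificate for $\gamma$ on every lift.
\end{property}
\begin{proof}
The coefficient $s$ of the link between $(i,a)$ and $(j,b)$ is $s_{ij}W^{ij}_{ab}$, and $\sum_bW^{ij}_{ab}=1$.
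\end{proof}

\section{The echo iteration}\label{sec:echo}
Fix a certificate $(\ell,r)$ for some $\gamma>0$. This section does not use irreducibility, so it applies to all lifts. For $i\sim j$, define
\[
\mu_{ij}=\max\big(\phi_{ij}e^{\gamma\tau_{ij}},\,\phi_{ji}e^{\gamma\tau_{ji}}\big),\quad
\theta_{ij}=\frac{\phi_{ij}}{\mu_{ij}},\quad
\kappa_{ij}=\theta_{ij}\theta_{ji},\quad
c_{ij}=\tfrac12\mu_{ij}(1-\kappa_{ij}),
\]
and let $g_i=\ell_ir_i-\sum_js_{ij}\ge0$. The coefficients $\mu$, $\kappa$ and $c$ are symmetric in $i,j$.

Let $m_{ij}(k)$ be the message sent by $j$ to $i$ at its step $k$, with $m_{ij}(k)=0$ for $k<0$. At step $k\ge0$, node $i$ computes
\begin{align}
a_{ij}(k)&=\theta_{ij}\,m_{ij}(k-\tau_{ij}),\label{eq:a}\\
u_i(k)&=\frac{\ell_iB_i+2\sum_jc_{ij}a_{ij}(k)}{g_i+\sum_jc_{ij}},\label{eq:u}\\
m_{ji}(k)&=u_i(k)-a_{ij}(k),\label{eq:m}
\end{align}
and takes $r_iu_i(k)$ as its estimate. Each neighbor is thus sent the value of the node, minus an echo of its own contribution.

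There is no clock and no global barrier. Messages carry their step number, and a node performs its next step as soon as it has the messages required by \eqref{eq:a}. It can therefore run $\tau_{ij}$ steps ahead of its information from $j$.

\subsection{General results}
\begin{lemma}\label{lem:coef}
We have $0\le\theta_{ij}\le e^{-\gamma\tau_{ij}}$, $\ \kappa_{ij}\le e^{-2\gamma}$, $\ c_{ij}>0$ and $s_{ij}=\frac12\mu_{ij}(1+\kappa_{ij})$.
\end{lemma}
\begin{proof}
Only the last claim needs an argument. By symmetry, assume that $\mu_{ij}=\phi_{ij}e^{\gamma\tau_{ij}}$. Then $\mu_{ij}(1+\kappa_{ij})=\psi_{ij}$, and
\[
\psi_{ij}-\psi_{ji}=\big(\phi_{ij}e^{\gamma\tau_{ij}}-\phi_{ji}e^{\gamma\tau_{ji}}\big)\big(1-e^{-\gamma(\tau_{ij}+\tau_{ji})}\big)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}[Fixed point]\label{lem:fix}
Equations \eqref{eq:a}--\eqref{eq:m} have the constant solution
\[
u_i^*=\frac{X_i}{r_i},\qquad
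m_{ij}^*=\frac{u_j^*-\theta_{ji}u_i^*}{1-\kappa_{ij}},\qquad
a_{ij}^*=\theta_{ij}m_{ij}^* .
\]
\end{lemma}
\begin{proof}
Substitution gives $m_{ji}^*+a_{ij}^*=u_i^*$, which is \eqref{eq:m}. By Lemma~\ref{lem:coef},
\[
c_{ij}(u_i^*-2a_{ij}^*)=\tfrac12\mu_{ij}\big((1+\kappa_{ij})u_i^*-2\theta_{ij}u_j^*\big)=s_{ij}u_i^*-\phi_{ij}u_j^* .
\]
Hence $g_iu_i^*+\sum_jc_{ij}(u_i^*-2a_{ij}^*)=\ell_i(X-\Pb X)_i=\ell_iB_i$, which is \eqref{eq:u}.
\end{proof}

\begin{lemma}[Timing]\label{lem:time}
The values computed at step $k$ do not depend on the actual delays. If the delays respect their bounds, every node has performed step $k$ by time $k$.
\end{lemma}
\begin{proof}
Use induction on $k$. The messages needed at step $k$ come from earlier steps. The one from $j$ to $i$ is sent by time $k-\tau_{ij}$, so it arrives by time $k$.
\end{proof}

\subsection{Convergence}
Let $\|Z\|_*^2=\sum_i(\ell_i/r_i)Z_i^2$.

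\begin{theorem}\label{th:up}
Let $(\ell,r)$ be a certificate for $\gamma>0$. For every $B$ and every execution that respects the delay bounds, the echo iteration satisfies
\[
\|H(n)-X\|_*\le\frac{4}{(1-e^{-2\gamma})^2}\;e^{-\gamma n}\,\|X\|_* .
\]
\end{theorem}
\begin{proof}
Put $z=e^{-2\gamma}$, and let a tilde denote the difference from the fixed point of Lemma~\ref{lem:fix}. The differences satisfy \eqref{eq:a}--\eqref{eq:m} with $B=0$. At each node and each step,
\begin{equation}\label{eq:node}
\sum_jc_{ij}\big(\tilde m_{ji}^2-\tilde a_{ij}^2\big)=\tilde u_i\sum_jc_{ij}(\tilde u_i-2\tilde a_{ij})=-g_i\tilde u_i^2\le0 .
\end{equation}
On each link, $\theta_{ij}^2\le z^{\tau_{ij}}$ gives
\begin{equation}\label{eq:link}
z^{-k}\,\tilde a_{ij}(k)^2\le z^{-(k-\tau_{ij})}\,\tilde m_{ij}(k-\tau_{ij})^2 .
\end{equation}
Define the weighted energy in transit, as a sum over ordered pairs:
\[
E(k)=\sum_{(i,j)}c_{ij}\sum_{t=k-\tau_{ij}}^{k-1}z^{-t}\,\tilde m_{ij}(t)^2 .
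\]
By \eqref{eq:link} and then \eqref{eq:node},
\[
E(k+1)-E(k)\le z^{-k}\sum_{(i,j)}c_{ij}\big(\tilde m_{ij}(k)^2-\tilde a_{ij}(k)^2\big)\le0 .
\]
Using \eqref{eq:link} once more, we get $\sum_{(i,j)}c_{ij}\tilde a_{ij}(k)^2\le z^kE(k)\le z^kE(0)$.

We now relate these energies to the errors. The Cauchy--Schwarz inequality in \eqref{eq:u} gives
\[
\Big(g_i+\sum_jc_{ij}\Big)\tilde u_i^2\le4\sum_jc_{ij}\tilde a_{ij}^2 .
\]
Since $c_{ij}/s_{ij}=(1-\kappa_{ij})/(1+\kappa_{ij})$ and $\kappa_{ij}\le z$, we have $g_i+\sum_jc_{ij}\ge\frac{1-z}{1+z}\,\ell_ir_i$. For the initial energy, $\tilde m_{ij}(t)=-m_{ij}^*$ when $t<0$, and
\[
c_{ij}(m_{ij}^*)^2\le\frac{\mu_{ij}\big((u_i^*)^2+(u_j^*)^2\big)}{1-\kappa_{ij}}
\le\frac{2s_{ij}\big((u_i^*)^2+(u_j^*)^2\big)}{1-z^2}.
\]
With the certificate inequalities, this yields $E(0)\le\frac{z}{1-z}\cdot\frac{4}{1-z^2}\|X\|_*^2$. Altogether,
\begin{equation}\label{eq:step}
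\sum_i\ell_ir_i\,\tilde u_i(k)^2\le\frac{16\,z^{k+1}}{(1-z)^3}\,\|X\|_*^2 .
\end{equation}
At time $n$, each node is at some step $k\ge n$, by Lemma~\ref{lem:time}. Summing \eqref{eq:step} over $k\ge n$ gives the result.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:time} and \eqref{eq:step}, the scheme still converges if the delay bounds are violated, as long as every message arrives. Only its speed is affected.
\end{remark}

\section{Convergence speed}\label{sec:speed}
\subsection{Lower bound}
\begin{theorem}\label{th:low}
For every $n\ge0$, there is a lift with $M=(n+1)(\tmax+1)$ and a set $D$ of $N\tmax$ of its nodes with the following property. For every algorithm there is a vector $B$, with a single non-zero entry equal to $\pm1$, such that in the slowest execution
\[
\sum_{v\in D}|H_v(n)-X_v|\ge e^{-\gamma^*(n+\tmax)} .
\]
For a randomized algorithm, the same holds in expectation.
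\end{theorem}
\begin{proof}
Let $\gamma=\gamma^*$, let $\lambda$ be a maximizing orientation, and let $\ell>0$ satisfy $\ell^T\Pb_{\gamma,\lambda}=\ell^T$. Choose a node $o$ at which $\ell$ is largest. Define, modulo $M$,
\[
W^{ij}_{ab}=\lambda_{ij}\,\mathbf 1_{\{a=b+\tau_{ij}\}}+\lambda_{ji}\,\mathbf 1_{\{a=b-\tau_{ji}\}} .
\]
These matrices are doubly stochastic, and $W^{ji}=(W^{ij})^T$. Call the second coordinate of a node its \emph{level}. Take $D=\Omega\times\{n+1,\dots,n+\tmax\}$, and let $B$ be the unit vector at $(o,0)$.

\emph{Information does not reach $D$.} A message from a copy of $j$ to a copy of $i$ takes time $\tau_{ij}\ge1$, and shifts the level by $\tau_{ij}$ or by $-\tau_{ji}$. So a path of total delay at most $n$ has a total shift in $[-n\tmax,n]$. A level of $D$ exceeds such a shift by a number between $1$ and $M-1$, so the two are not congruent. Therefore the estimates on $D$ at time $n$ have the same law for $B$ and for $-B$. By the triangle inequality, one of the two inputs has expected error at least $\sum_{v\in D}X_v$ on $D$, where $X$ is the solution for $B$.

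\emph{Fluid does reach $D$.} Consider paths in $\Omega\times\Z$ starting from $(o,0)$. A step from $j$ to $i$ has either shift $\sigma=\tau_{ij}$ and weight $p_{ij}\lambda_{ij}$, or shift $\sigma=-\tau_{ji}$ and weight $p_{ij}\lambda_{ji}$. Since $X=\sum_k\hat\Pb^kB$, the sum $\sum_DX_v$ is at least the total weight of the paths that end at their first passage above level $n$.

To estimate this weight we use Cram\'er's exponential tilting. Multiply the weight of each step by $e^{\gamma\sigma}\ell_i/\ell_j$. Because $\ell^T\Pb_{\gamma,\lambda}=\ell^T$, this defines a Markov chain on $\Omega\times\Z$. For a path ending at $(i,a)$,
\[
\text{weight}=\text{probability}\times e^{-\gamma a}\,\ell_o/\ell_i .
\]
The probability that the chain is at a level at most $n$ after $k$ steps is thus at most $e^{\gamma n}\sum_i(\Pb^k)_{io}$. This tends to $0$ with $k$, so the first-passage paths have total probability $1$. Each of them ends at a level $a\le n+\tmax$, and $\ell_o\ge\ell_i$. Their total weight is therefore at least $e^{-\gamma(n+\tmax)}$.
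\end{proof}

\begin{theorem}[Minimax rate]\label{th:main}
Let $\Pb$ be non-negative and irreducible, with zero diagonal and $\rho(\Pb)<1$, and let the delay bounds be positive integers. There are constants $C_1,C_2>0$, depending only on $\Pb$ and these bounds, such that for all $n\ge0$,
\[
C_1e^{-\gamma^*n}\le\err(n)\le C_2e^{-\gamma^*n}.
\]
The upper bound is achieved by the echo iteration built on a certificate for $\gamma^*$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:low} gives the lower bound, with $C_1=e^{-\gamma^*\tmax}/\sqrt{N\tmax}$. For the upper bound, take the certificate of Theorem~\ref{th:dual}, lift it by Property~\ref{pr:cert}, and apply Theorem~\ref{th:up}. The norms $\|\cdot\|_*$ and $\|\cdot\|_2$ are equivalent uniformly over the lifts, and Property~\ref{pr:lift} bounds $\|X\|_2$.
\end{proof}

\subsection{Comparison with the D-iteration}
In the D-iteration, node $i$ holds a fluid $F_i$, initially $B_i$. A diffusion at $i$ transfers $F_i$ to the history $H_i$, and sends $p_{ji}F_i$ to each $j$. In the slowest execution, the fundamental equation of \cite{HMB} reads
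\begin{equation}\label{eq:D}
H_i(n)+F_i(n)=B_i+\sum_jp_{ij}H_j(n-\tau_{ij}),
\end{equation}
with $H(n)=0$ for $n<0$. Let $\Pb_\gamma=[p_{ij}e^{\gamma\tau_{ij}}]$, and define $\gamma_D>0$ by $\rho(\Pb_{\gamma_D})=1$.

\begin{theorem}\label{th:D}
Under the assumptions of Theorem~\ref{th:main}:
\begin{enumerate}
\item if $B\ge0$ and $B\ne0$, there is $C>0$ such that every diffusion sequence has $|H(n)-X|\ge Ce^{-\gamma_Dn}$ in the slowest execution;
\item if some link is two-way, then $\gamma_D<\gamma^*$;
\item if all links are one-way, then $\gamma_D=\gamma^*$, and diffusing every node at every integer time gives $\|H(n)-X\|_2=O(e^{-\gamma^*n})\|B\|_2$, uniformly over lifts and executions.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Since $F\ge0$, equation \eqref{eq:D} gives $(X-H(n))_i\ge\sum_jp_{ij}(X-H(n-\tau_{ij}))_j$. By irreducibility, $X>0$. Scale the right Perron vector $Z$ of $\Pb_{\gamma_D}$ so that $X-H(n)\ge e^{-\gamma_Dn}Z$ for $-\tmax\le n<0$. By induction, this inequality holds for all $n\ge0$.

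2. For $\gamma>0$, we have $\Pb_{\gamma,\lambda}\le\Pb_\gamma$. Equality in a non-zero entry $(i,j)$ requires $\lambda_{ij}=1$, which cannot hold in both directions of a link. With a two-way link, strict monotonicity of the Perron root therefore gives $\rho(\Pb_{\gamma^*})>R(\gamma^*)=1$.

3. Orienting each link along its fluid gives $\Pb_{\gamma,\lambda}=\Pb_\gamma$, so $\gamma_D=\gamma^*$. In the echo iteration we now have $\kappa_{ij}=0$, $c_{ij}=s_{ij}$ and $2c_{ij}\theta_{ij}=\phi_{ij}$. Also, $m_{ij}=u_j$ whenever $p_{ij}>0$. Hence $r_iu_i(n)$ satisfies \eqref{eq:D} with $F=0$, and \eqref{eq:step} gives the bound for the slowest execution.

Consider any other execution, first with $B\ge0$. Then $H(n)\le B+\Pb H(n)$, so $H(n)\le X$. Moreover, $H_i(n)$ is at least the right-hand side of \eqref{eq:D}. By induction, the error is entrywise at most that of the slowest execution. A signed $B$ is handled by linearity.
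\end{proof}

\subsection{Explicit rates}
We call $\Pb$ \emph{reversible} if $p_{ij}\pi_j=p_{ji}\pi_i$ for some positive vector $\pi$. For PageRank on an undirected graph, $\pi$ is the vector of degrees.

\begin{theorem}\label{th:explicit}
Keep the assumptions of Theorem~\ref{th:main}.
\begin{enumerate}
\item If $\Pb$ is reversible and $\tau_{ij}=\tau_{ji}$, then $\gamma^*$ is the positive root of $\rho([p_{ij}\cosh(\gamma\tau_{ij})])=1$.
\item Suppose that $p_{ij}=p_{ji}$ and $\tau_{ij}=\tau_{ji}$ on every two-way link. Suppose also that, in each row and each column of $\Pb$, the entries of delay $k$ have total weight $\alpha_k$ on two-way links and $\beta_k$ on one-way links. Then $\gamma^*$ is the positive root of
\[
\sum_k\big(\alpha_k\cosh(\gamma k)+\beta_ke^{\gamma k}\big)=1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\gamma$ be the stated root. By Theorem~\ref{th:dual} and Property~\ref{pr:root}, it suffices to give an orientation with $\rho(\Pb_{\gamma,\lambda})=1$ and a certificate for $\gamma$.

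1. Take $\lambda\equiv\frac12$, so that $\Pb_{\gamma,\lambda}=[p_{ij}\cosh(\gamma\tau_{ij})]$. Let $r$ be its right Perron vector, and let $\ell_i=r_i/\pi_i$. Then $\phi$ is symmetric, so $s_{ij}=\phi_{ij}\cosh(\gamma\tau_{ij})$ and $\sum_js_{ij}=\ell_ir_i$.

2. Take $\lambda=\frac12$ on the two-way links, and orient the others along their fluid. All row sums of $\Pb_{\gamma,\lambda}$ are then $1$. Take $\ell_i=r_i=1$. The two-way links contribute $\sum_k\alpha_k\cosh(\gamma k)$ to $\sum_js_{ij}$. The incoming and the outgoing one-way links each contribute $\frac12\sum_k\beta_ke^{\gamma k}$.
\end{proof}

\begin{remark}
In the first case, $\gamma^*\ge\operatorname{arccosh}(1/\rho(\Pb))/\tmax$. The right-hand side is the rate of the Chebyshev method with rounds of length $\tmax$, and equality holds when all delays are equal. In the second case, take $\beta=0$ and $\sum_k\alpha_k=d$, and let $d\to1$ with the distribution $(\alpha_k/d)$ fixed. Expanding $\cosh$ and $\exp$ at $0$ gives \eqref{eq:three}.
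\end{remark}

\section{Convergence with unknown delays}\label{sec:unknown}
The echo iteration needs the delay bounds and a certificate. We now do without both, and we also allow slow processors. In exchange, all nodes read a common integer clock. An adversary chooses when each node wakes up and when each message arrives. For each link $e$, there is an integer $\tau_e\ge1$, unknown to the nodes, such that:
\begin{itemize}
\item each end of $e$ wakes up at least once in any $\tau_e$ consecutive ticks;
\item messages on $e$ arrive within $\tau_e$ ticks, in any order.
\end{itemize}

\subsection{General results}
It is convenient to treat a more general problem. Each link $e$ has a real variable $y_e$. We minimize $f(y)=\sum_if_i(y)$, where $f_i$ is known to node $i$ and depends only on the variables of its links. We assume that $f$ attains its minimum $f^*$. We also assume that each $f_i$ is convex and differentiable, with
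\begin{equation}\label{eq:smooth}
f_i(y+h)\le f_i(y)+\langle\nabla f_i(y),h\rangle+\tfrac12\sum_{e\ni i}L_eh_e^2 ,
\end{equation}
where $L_e>0$ is known to both ends of $e$. Each node must be able to minimize $f_i$ plus a separable quadratic.

We first describe one \emph{stage} of length $T$, with the clock counted from its start. It begins at a point $y^0$. Both ends of each link $e=\{i,j\}$ know $y_e^0$ and
\[
\xi_{ie}^0=-\xi_{je}^0=\tfrac12\big(\partial_ef_i(y^0)-\partial_ef_j(y^0)\big).
\]
A message is a triple of fluids $(q,c,v)$, where $v$ is called the \emph{volume}. Node $i$ has one tank for each of its links. The tank is initially empty, and arriving triples are added to it.

Suppose that $i$ wakes up at time $n$, and that it last woke up at time $n'<T$ (initially $n'=0$). It sets $\delta=\min(n,T)-n'$ and does the following.
\begin{enumerate}
\item While the tank of a link $e$ has volume less than $\delta$, it adds a \emph{filler} to it. The $k$-th filler added to this tank during the stage is
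\[
\big(c_{e,k}\,y_e^0+\xi_{ie}^0,\ c_{e,k},\ 1\big),\qquad c_{e,k}=\frac{16(1+\ln T)}{T}\,L_e\,k .
\]
\item From each tank, it removes the proportional share $(q_e,c_e,\delta)$ whose volume is $\delta$.
\item It computes the minimizer $y$ of $\ \delta f_i(y)+\sum_{e\ni i}\big(\frac12c_ey_e^2-q_ey_e\big)$.
\item It sends $(2c_ey_e-q_e,\ c_e,\ \delta)$ on each link $e$.
\end{enumerate}
The weights $\delta$ of a node sum to $T$. Let $\bar y^{\,i}$ be the average of its minimizers with these weights. The output of the stage is $y_e^1=\frac12(\bar y_e^{\,i}+\bar y_e^{\,j})$.

No node ever blocks on a message. A late link is simply given more fillers, and in this way the scheme adapts to its delay.

\begin{theorem}[One stage]\label{th:stage}
For every $T\ge1$, every execution and every minimizer $y^*$ of $f$,
\[
f(y^1)-f^*\le\frac14\big(f(y^0)-f^*\big)+\frac{96(1+\ln T)}{T^2}\sum_eL_e\tau_e^2\,(y_e^0-y_e^*)^2 .
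\]
\end{theorem}
\begin{proof}
\emph{Fillers.} After a wake-up at time $n$, node $i$ has drawn a total volume $\min(n,T)$ from the tank of $e=\{i,j\}$. If $n>2\tau_e$, then $j$ woke up at some time in $(n-2\tau_e,\,n-\tau_e]$, and all that it had sent by then has arrived. So the volume received is at least $\min(n-2\tau_e,T)$. Each tank therefore gets at most $\min(2\tau_e,T)$ fillers. Summing over the fillers at both ends of $e$,
\begin{equation}\label{eq:fill}
\sum c_{e,k}\le\frac{96(1+\ln T)}{T}\,L_e\tau_e^2,\qquad
\sum\frac1{c_{e,k}}\le\frac{T}{8L_e}.
\end{equation}

\emph{Energy.} Fix any numbers $\xi_{ie}=-\xi_{je}$. To a triple on the link $e$ that is travelling to $i$, or is stored at $i$, assign the energy
\[
(q-c\,y_e^*-v\,\xi_{ie})^2/c .
\]
Every non-empty triple has $c>0$, and an empty tank has energy $0$. Splitting a triple proportionally preserves the total energy. Adding two triples cannot increase it, by the Cauchy--Schwarz inequality.

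In step 3, optimality gives $q_e=c_ey_e+\delta\,\partial_ef_i(y)$. The first component sent in step 4 is then $c_ey_e-\delta\,\partial_ef_i(y)$. So the triples drawn and sent have the energies
\[
\big(c_e(y_e-y_e^*)\pm\delta(\partial_ef_i(y)-\xi_{ie})\big)^2/c_e ,
\]
with the signs $+$ and $-$ respectively. Summed over $e\ni i$, their difference is $4\delta\langle y-y^*,\nabla f_i(y)-\xi_i\rangle$. By convexity, this is at least $4\delta\,\Phi_i(y)$, where
\[
\Phi_i(y)=f_i(y)-f_i(y^*)-\langle\xi_i,y-y^*\rangle .
\]

The total energy starts at $0$ and ends non-negative. So the sum of these differences, over all wake-ups, is at most the energy of the fillers. A filler has energy at most $2c_{e,k}(y_e^0-y_e^*)^2+2(\xi_{ie}-\xi_{ie}^0)^2/c_{e,k}$. Jensen's inequality and \eqref{eq:fill} now give
\begin{equation}\label{eq:gap}
\sum_i\Phi_i(\bar y^{\,i})\le\Delta+\frac1{16}\sum_e\frac{(\xi_{ie}-\xi_{ie}^0)^2}{L_e},
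\qquad
\Delta=\frac{48(1+\ln T)}{T^2}\sum_eL_e\tau_e^2(y_e^0-y_e^*)^2 .
\end{equation}
In sums over $e$, the node $i$ is either end of $e$. The algorithm does not use $\xi$, so \eqref{eq:gap} holds for all $\xi$ at once.

\emph{Choice of $\xi$.} Let $\xi_{ie}^*=\partial_ef_i(y^*)$. Since $\nabla f(y^*)=0$, we have $\xi_{ie}^*=-\xi_{je}^*$. Let $G_i\ge0$ be the function $\Phi_i$ for $\xi=\xi^*$, so that $\sum_iG_i=f-f^*$. Applying \eqref{eq:smooth} to $G_i$ with $h_e=-\partial_eG_i/L_e$ gives
\begin{equation}\label{eq:grad}
\sum_{e\ni i}\frac{(\partial_eG_i)^2}{2L_e}\le G_i .
\end{equation}
As $\xi_{ie}^0-\xi_{ie}^*=\frac12\big(\partial_eG_i(y^0)-\partial_eG_j(y^0)\big)$, it follows that
\[
\sum_e(\xi_{ie}^0-\xi_{ie}^*)^2/L_e\le f(y^0)-f^* .
\]
Set $G=\sum_iG_i(\bar y^{\,i})$ and $S=\sum_eL_e(\bar y_e^{\,i}-\bar y_e^{\,j})^2$. In \eqref{eq:gap}, choose $\xi_{ie}=\xi_{ie}^*-L_e(\bar y_e^{\,i}-\bar y_e^{\,j})$. The left-hand side becomes $G+S$, and we obtain
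\[
G+S\le\Delta+\tfrac18\big(f(y^0)-f^*\big)+\tfrac18S .
\]

Finally, \eqref{eq:smooth}, \eqref{eq:grad} and the inequality $ah\le a^2/(2L)+Lh^2/2$ give
\[
G_i(y^1)\le2G_i(\bar y^{\,i})+\sum_{e\ni i}L_e(y_e^1-\bar y_e^{\,i})^2 .
\]
Summing over $i$, we get $f(y^1)-f^*\le2G+S/2\le2\Delta+\frac14\big(f(y^0)-f^*\big)$.
\end{proof}

We now chain the stages. Fix $\varepsilon\in(0,\frac12]$. A \emph{run} with parameter $T$ starts from $y=0$ and consists of $\lceil\log_2(1/\varepsilon)\rceil$ stages, with a pause of $T$ ticks before each stage and after the last one. During a pause, neighbors exchange their averages, and then their derivatives at the new point. A node that lacks these data when a stage begins abandons the run. Messages carry their run and stage numbers, and outdated ones are discarded.

The \emph{adaptive scheme} performs the runs with $T=1,2,4,\dots$ in succession, at times fixed by the clock. Its only parameter is $\varepsilon$.

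\begin{theorem}\label{th:adapt}
In the above model, suppose that for every $y$ there is a minimizer $y^*$ with
\begin{equation}\label{eq:growth}
\sum_eL_e\tau_e^2(y_e-y_e^*)^2\le\Gamma^2\big(f(y)-f^*\big).
\end{equation}
Then there is a run of the adaptive scheme, ending by time
\[
O\Big(\big(\tmax+\Gamma\sqrt{\log(2+\Gamma)}\big)\log(1/\varepsilon)\Big),
\]
such that this run and all later ones return $y$ with $f(y)-f^*\le\varepsilon\,(f(0)-f^*)$. The implied constant is absolute.
\end{theorem}
\begin{proof}
A node finishes a stage within $\tmax$ ticks of its end. Each of the two exchanges then takes at most $2\tmax$ ticks, so the pauses suffice once $T\ge5\tmax$. If moreover $T\ge20\,\Gamma\sqrt{1+\ln T}$, then each stage halves $f-f^*$, by Theorem~\ref{th:stage}. Both conditions hold for all $T$ above a threshold of order $\tmax+\Gamma\sqrt{\log(2+\Gamma)}$. The durations of the runs form a geometric sequence, which gives the bound.
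\end{proof}

In the two applications below, $\Pb$ is irreducible and reversible, with zero diagonal and column sums at most $1$. For $e=\{i,j\}$, we put $w_e=p_{ij}\pi_j=p_{ji}\pi_i$. Node $i$ knows only $B_i$, $\pi_i$ and the weights $w_e$ of its links. In both cases, step 3 reduces to one scalar linear equation, and its cost is proportional to the degree of the node.

\subsection{Case $\rho<1$}
Let $\Ab=(\Ib-\Pb)\operatorname{diag}(\pi)$ and $x_i^*=X_i/\pi_i$, so that \eqref{eq:main} reads $\Ab x^*=B$. With $\eta_i=\pi_i-\sum_{e\ni i}w_e\ge0$, we have
\[
\|x\|_\Ab^2=x^T\Ab x=\sum_i\eta_ix_i^2+\sum_ew_e(x_i-x_j)^2 .
\]
We take
\[
f_i(y)=\min_{x_i}\Big\{\tfrac12\eta_ix_i^2-B_ix_i+\sum_{e\ni i}w_e(x_i-y_e)^2\Big\},
\]
which satisfies \eqref{eq:smooth} with $L_e=2w_e$. At the end of a run, node $i$ outputs the minimizing $x_i$.

\begin{theorem}\label{th:rev}
Let $\Pb$ be reversible and substochastic as above, with $\rho(\Pb)<1$. Let $\gamma^*$ be the minimax rate for the delay bounds $\tau_e$, and let $T_0=1/\gamma^*+\tmax$. With a common clock and no knowledge of the delays, the adaptive scheme obtains $\|x-x^*\|_\Ab^2\le\varepsilon\|x^*\|_\Ab^2$ in time
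\[
O\big(T_0\sqrt{\log(2+T_0)}\,\log(1/\varepsilon)\big).
\]
\end{theorem}
\begin{proof}
For a vector $x$ on the nodes, write $x_e=(x_i+x_j)/2$. Let $x$ be the output associated with $y$, and let $\tilde x=x-x^*$. Completing the squares gives $y_e^*=x_e^*$ and
\begin{equation}\label{eq:split}
f(y)-f^*=\tfrac12\|\tilde x\|_\Ab^2+2\sum_ew_e(y_e-x_e)^2 .
\end{equation}
Also $f(0)\le0$ and $f^*=-\frac12\|x^*\|_\Ab^2$. It remains to bound $\Gamma$.

By Theorem~\ref{th:explicit}, the symmetric matrix with entries $w_e\cosh(\gamma^*\tau_e)/\sqrt{\pi_i\pi_j}$ has spectral radius $1$. Hence
\[
2\sum_ew_e\cosh(\gamma^*\tau_e)\,|\tilde x_i\tilde x_j|\le\sum_i\pi_i\tilde x_i^2 .
\]
Since $2\cosh t\ge2+t^2$, we get $(\gamma^*)^2\sum_ew_e\tau_e^2|\tilde x_i\tilde x_j|\le\|\tilde x\|_\Ab^2$. The identity $\tilde x_e^2=\tilde x_i\tilde x_j+\frac14(\tilde x_i-\tilde x_j)^2$ then gives
\[
\sum_ew_e\tau_e^2\tilde x_e^2\le\big((\gamma^*)^{-2}+\tmax^2/4\big)\|\tilde x\|_\Ab^2 .
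\]
Finally, $(y_e-y_e^*)^2\le2\tilde x_e^2+2(y_e-x_e)^2$. By \eqref{eq:split}, condition \eqref{eq:growth} holds with $\Gamma^2=8(\gamma^*)^{-2}+2\tmax^2$, and Theorem~\ref{th:adapt} applies.
\end{proof}

\begin{remark}
When $\tmax\le1/\gamma^*$, the coefficient of $\log(1/\varepsilon)$ is within a factor $O(\sqrt{\log(2+T_0)})$ of the limit set by Theorem~\ref{th:main}. That limit applies even to algorithms that know the delays.
\end{remark}

\subsection{Case $\rho=1$}
Now $\Pb$ is stochastic, and we look for the solution of $X=\Pb X$ that has the same sum as $B$. It is $X=\pi\,(\sum_iB_i)/(\sum_i\pi_i)$, so this is the distributed averaging problem.

Give each link a direction, and let $y_e$ be the amount of fluid moved across it. The resulting fluid is $F=B+\operatorname{div}y$, where $(\operatorname{div}y)_i$ is the net inflow at $i$. We take $f_i=F_i^2/(2\pi_i)$. Since $\sum_{e\ni i}w_e=\pi_i$, the Cauchy--Schwarz inequality gives \eqref{eq:smooth} with $L_e=1/w_e$. Define the spectral gaps
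\[
\nu_k=\min\Big\{\sum_e\frac{w_e}{\tau_e^k}(x_i-x_j)^2\ :\ \sum_i\pi_ix_i=0,\ \sum_i\pi_ix_i^2=1\Big\}.
\]

\begin{theorem}
Let $\Pb$ be reversible and stochastic as above, and let $T_0=\nu_2^{-1/2}+\tmax$. With a common clock and no knowledge of the delays, the adaptive scheme obtains
\[
\sum_i(F_i-X_i)^2/\pi_i\le\varepsilon\sum_i(B_i-X_i)^2/\pi_i
\]
in time $O\big(T_0\sqrt{\log(2+T_0)}\,\log(1/\varepsilon)\big)$.
\end{theorem}
\begin{proof}
The vector $Z=F-X$ sums to zero, and $f(y)-f^*=\frac12\sum_iZ_i^2/\pi_i$. The minimizers of $f$ are the points $y-h$ with $\operatorname{div}h=Z$. By least squares duality,
\[
\min_{\operatorname{div}h=Z}\sum_e\frac{\tau_e^2h_e^2}{w_e}
=\max_x\Big\{2Z^Tx-\sum_e\frac{w_e}{\tau_e^2}(x_i-x_j)^2\Big\}
\le\frac1{\nu_2}\sum_i\frac{Z_i^2}{\pi_i}.
\]
For the last step, we shift $x$ by a constant so that $\sum_i\pi_ix_i=0$. Thus \eqref{eq:growth} holds with $\Gamma^2=2/\nu_2$.
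\end{proof}

\begin{remark}
We have $\nu_2^{-1/2}\le\tmax/\sqrt{\nu_0}$, which is the time scale of synchronized Chebyshev gossip. We also have $\nu_2^{-1/2}\le\sqrt{\tmax/\nu_1}$. This is the geometric mean of $\tmax$ and $1/\nu_1$, the latter being the kind of time scale obtained in \cite{EHM}.
\end{remark}

\section{Numerical illustration}\label{sec:num}
Take a symmetric matrix with row sums $d=1-10^{-6}$. In each row, a fraction $10^{-4}$ of the weight has delay $100$, and the rest has delay $1$. Table~\ref{tab:1} gives the three time constants. They are evaluations of the formulas of Section~\ref{sec:speed}, not simulations.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Method & Equation for the rate & $1/\gamma$\\
\hline
D-iteration & $d\,\mathbb E\,e^{\gamma\tau}=1$ & $1.0\times10^6$\\
Synchronized Chebyshev & $d\cosh(\gamma\tmax)=1$ & $7.1\times10^4$\\
Echo iteration (minimax) & $d\,\mathbb E\cosh(\gamma\tau)=1$ & $1.0\times10^3$\\
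\hline
\end{tabular}
\caption{Time constants with a few slow links.}\label{tab:1}
\end{table}

\section{Conclusion}
We determined the minimax rate, over lifts, at which a network with known delay bounds can solve $X=\Pb X+B$, for irreducible non-negative $\Pb$ with zero diagonal and $\rho(\Pb)<1$. Diffusion is optimal when all links are one-way. Otherwise it is strictly slower than the echo iteration, which attains the minimax rate. For reversible substochastic matrices and a common clock, we obtained acceleration with unknown delays, at the cost of an additive $\tmax$ and the square root of a logarithm. We do not know whether these losses or the clock can be avoided, or whether the rate $\gamma^*$ can be approached with unknown delays for non-reversible matrices.

\end{document}
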